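# Minimax Rates for Nonparametric Canonical Correlation Analysis with Paired and Unpaired Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric canonical correlation analysis looks for the most correlated functions of two views. Consistent estimators have existed for forty years. To our knowledge, the best attainable accuracy has remained unknown, both for the maximal correlation and for the function attached to the simpler view. We determine both minimax exponents, for all dimensions, all Hölder smoothness levels and any amount of additional unpaired data. No smoothness of the densities is assumed. The maximal correlation is estimable at the root-$n$ rate when each canonical function has smoothness above a quarter of its dimension, and not when either falls below. If both fall below, the rate is polynomially slower than that of quadratic functionals. Unpaired data improve the exponent only for views of unequal complexity, where they replace the larger of two sample-complexity exponents by their average. The upper bounds are attained by a polynomial-time power iteration with a separate bandwidth for each view.

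## 1. Introduction

Given two views $X$ and $Y$ of the same object, a basic way to extract what they share is to solve

$$
\rho=\max\{\mathbb E f(X)g(Y):\ \mathbb Ef(X)=\mathbb Eg(Y)=0,\ \mathbb Ef(X)^2=\mathbb Eg(Y)^2=1\}. \tag{1}
$$

The value $\rho$ is the Hirschfeld–Gebelein–Rényi *maximal correlation* [18], and the maximizers $f,g$ are the *canonical functions*. Problem (1) is the population target of alternating conditional expectations (ACE) [5], kernel canonical correlation analysis (CCA) [11], nonparametric CCA [16] and deep CCA [2].

Breiman and Friedman [5] studied the consistency of ACE, and Burman [6] obtained regression-type rates for spline estimates of the transformations. Sethuraman [20] found the limit law of the sample maximal correlation on finite alphabets. Fukumizu, Bach and Gretton [11] proved that kernel CCA is consistent. Fan and Lian [9] derived minimax rates for its weight functions in terms of eigenvalue decay. Linear CCA is better understood: Cai and Zhang [7] showed that the two sides have different optimal rates, and sharp high-dimensional thresholds appear in [8].

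Three questions are left open by this work. How accurately can $\rho$ be estimated? Does a complex second view limit the accuracy for $f$? What is gained from unpaired observations, which are usually much cheaper than pairs?

In this paper, we answer these questions. Let $X\in[0,1]^{d_1}$ and $Y\in[0,1]^{d_2}$, let $f$ and $g$ have smoothness $s_1$ and $s_2$, and put $\gamma_i=d_i/s_i$. Under a spectral gap condition, the number of pairs needed for accuracy $\epsilon$ is $\epsilon^{-e+o(1)}$, with $e$ as follows.

| Target | Paired data only | Unlimited unpaired data |
|---|---|---|
| $f$ | $\max(2+\gamma_1,\ \gamma_2)$ | $\max\big(2+\gamma_1,\ \tfrac12(2+\gamma_1+\gamma_2)\big)$ |
| $\rho$ | $\tfrac12\max(4,\gamma_1,\gamma_2)$ | $\tfrac14\max(4,\gamma_1)+\tfrac14\max(4,\gamma_2)$ |

Theorem 5.1 also covers every intermediate amount of unpaired data. For example, take $\gamma_1=1$ and $\gamma_2=9$. The pair $(f,g)$ can be estimated only at the regression rate $n^{-1/11}$. The function $f$ alone has rate $n^{-1/9+o(1)}$, which improves to $n^{-1/6}$ with unpaired data.

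When $\gamma_1=\gamma_2=\gamma>4$, the rate for $\rho$ is $n^{-2/\gamma+o(1)}$, even with known marginals. This is slower than the rate $n^{-4/(4+\gamma)}$ of quadratic functionals [3, 4]. The obstruction is that $\rho$ depends on long alternating paths between the views, and a sparse sample contains no such paths.

Our estimator, *undersmoothed cross-fitted ACE* (UC-ACE), combines several known devices. Power iteration with fresh data at each step was used for unbalanced block models by Feldman, Perkins and Vempala [10]. Undersmoothed projection kernels on separate samples are central to higher-order functional estimation [17, 19], and the resulting rate for treatment effects [14] has a form similar to our rate for $f$. Our recursion for inverse Gram matrices is that of [1]. The lower bounds use random signs [12] and moment matching [15]. Long cycles also serve to hide spectral information in [13].

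Section 2 describes the algorithm and Section 3 the model. Section 4 gives the bias and variance analysis, and Section 5 the minimax theorem. Proofs are in the appendices.

We use the following notation. The marginal laws are $\mu_1,\mu_2$. The inner product and norm of $L^2(\mu_i)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $(\cdot,\cdot)$ is the Lebesgue inner product. The Hölder norm $\|\cdot\|_{C^s}$ controls derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the last of them. Constants $c,C$ depend only on the model class and the fixed parameters of the algorithm. All $O_P$ statements are uniform over the class.

## 2. The proposed algorithm and choice of bandwidths

We observe $n$ independent copies of $(X,Y)$ and, independently, $N_i-n\ge0$ unpaired observations of view $i$. The value $N_i=\infty$ means that $\mu_i$ is known, in which case we simulate data from it and run the algorithm with $N_i=n^3$.

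We use one quarter of the pairs only through $X$, and another quarter only through $Y$. Up to rounding, this leaves three independent pools: $n/2$ pairs, at least $N_1/4$ copies of $X$, and at least $N_2/4$ copies of $Y$. Every batch below is taken from these pools and is used once.

### 2.1. The UC-ACE algorithm

Divide $[0,1]^{d_i}$ into $m_i$ equal dyadic cubes, called *cells*. Their side length is the bandwidth of view $i$. Let $V_i$ consist of the functions that are polynomials on each cell, of degree at most some fixed integer $k_i\ge\lceil s_i\rceil-1$. Let $K_i$ be the kernel of the Lebesgue-orthogonal projection onto $V_i$. For a batch $I$ of pairs, define

$$
\widehat C_{21}v=\frac1{|I|}\sum_{j\in I}K_2(\cdot,Y_j)v(X_j),\qquad
\widehat C_{12}w=\frac1{|I|}\sum_{j\in I}K_1(\cdot,X_j)w(Y_j).
$$

For a batch of observations $Z_j$ of view $i$, define $\widehat G_iv=|I|^{-1}\sum_{j\in I}K_i(\cdot,Z_j)v(Z_j)$.

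Let $B$ be the constant in Assumption 3.1. For a sufficiently large $C_0=C_0(B)$, set

$$
J=\lceil C_0\log n\rceil,\qquad \pi_j=\tfrac12(J-j+1)^{-2},\quad 1\le j\le J.
$$

To normalize the kernel of view $i$, split a batch into sub-batches with proportions $\pi_1,\dots,\pi_J$, and compute $\widehat G_i^{(j)}$ on the $j$th. Put $\widehat R_i=R^{(J)}$, where

$$
R^{(0)}=0,\qquad R^{(j)}=R^{(j-1)}+B^{-1}\big(\mathrm{Id}-\widehat G_i^{(j)}R^{(j-1)}\big).
$$

The cross-view operator on $V_1$ is

$$
\widehat Av=\widehat R_1\widehat C_{12}\widehat R_2\widehat C_{21}v-\frac1{|I|}\sum_{j\in I}v(X_j), \tag{2}
$$

where $I$ is the batch used for $\widehat C_{21}$. A copy of $\widehat A$ with *budget* $\pi$ uses $\lfloor\pi n/20\rfloor$ pairs for each $\widehat C$, and $\lfloor\pi N_i/20\rfloor$ observations for $\widehat R_i$.

> **Algorithm 1 (UC-ACE).**
>
> 1. Let $V^\circ\subset V_1$ be the analogous space on a large but fixed number of cells. Draw a standard Gaussian vector $v_0$ in $V^\circ$, with respect to $(\cdot,\cdot)$.
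> 2. For $t=1,\dots,J$, set $v_t=\widehat A_tv_{t-1}$, where $\widehat A_t$ has budget $\pi_t$. Put $v=v_J$.
> 3. Repeat steps 1 and 2 independently to obtain $v'$.
> 4. Take one more copy $\widehat A$, with budget $1$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product on the $X$-coordinates of $\lfloor n/20\rfloor$ further pairs. Output
> $$\widehat f=\frac{v}{\langle v,v\rangle_n^{1/2}},\qquad \widehat\rho=\left|\frac{\langle v',\widehat Av\rangle_n}{\langle v',v\rangle_n}\right|^{1/2}.$$

Since $\sum_t\pi_t<1$, the pools contain enough data.

**Remark 2.1.** We allow $m_2\gg n$. Most cells of the second view then contain no pair, and the intermediate function $\widehat R_2\widehat C_{21}v$ is inconsistent. The product in (2) is informative because two *distinct* pairs occasionally share a cell. Separate batches exclude collisions of a pair with itself, which would otherwise dominate.

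### 2.2. The choice of bandwidths

The approximation error and the noise level are

$$
\delta=m_1^{-1/\gamma_1}+m_2^{-1/\gamma_2},\qquad \sigma^2=\frac1n+\frac{m_2}{n^2}.
$$

We call the bandwidths *admissible* if

$$
\delta\to0,\qquad m_1\sigma^2\le(\log n)^{-6},\qquad m_2\le N_2(\log n)^{-6}. \tag{3}
$$

Since $\rho$ is symmetric in the views, we label them so that $\gamma_1\le\gamma_2$ when the target is $\rho$. No ordering is assumed when the target is $f$. Define

$$
\begin{aligned}
a_f&=n^{-1/(2+\gamma_1)}+n^{-2/(2+\gamma_1+\gamma_2)},& b_f&=N_2^{-1/\gamma_2},\\
a_\rho&=n^{-1/2}+n^{-4/(4+\gamma_2)},& b_\rho&=n^{-4/(\gamma_1+\gamma_2)}+N_2^{-2/\gamma_2}.
\end{aligned} \tag{4}
$$

We take $m_i$ to be the largest dyadic cell count not exceeding $\delta_*^{-\gamma_i}$, where, for a large constant $C_1$,

$$
\delta_*=a_f+b_f\log^{C_1}n\quad\text{for }f,\qquad
\delta_*^2=a_\rho+b_\rho\log^{C_1}n\quad\text{for }\rho. \tag{5}
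$$

## 3. The model and the limiting operator

### 3.1. The model and basic definitions

Define $\mathsf T:L^2(\mu_1)\to L^2(\mu_2)$ by $\mathsf Tv(y)=\mathbb E[v(X)\mid Y=y]-\mathbb Ev(X)$. Then $\rho=\|\mathsf T\|$.

**Assumption 3.1.** For fixed $s_1,s_2>0$ and $B>1$:

1. Both marginals have Lebesgue densities with values in $[B^{-1},B]$.
2. There are unit vectors $f,g$ with $\mathsf Tf=\rho g$ and $\mathsf T^*g=\rho f$, and $\|\mathsf Tv\|\le(\rho-B^{-1})\|v\|$ for every $v\perp f$.
3. $\|f\|_{C^{s_1}}\le B$ and $\|g\|_{C^{s_2}}\le B$.

Let $\mathcal P$ be the class of such laws. The joint law need not have a density, and $\mathsf T$ need not be compact.

**Definition 3.2.** The losses are $|\widehat\rho-\rho|$ and $\min_\pm\|\widehat f\pm f\|$. The minimax risks $\mathcal R_\rho$ and $\mathcal R_f$ are the infima of those $\epsilon$ for which some estimator has loss at most $\epsilon$ with probability at least $9/10$ under every law in $\mathcal P$.

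### 3.2. The limiting operator

Write $C_{21},C_{12},G_i$ for the means of the empirical operators. On the spaces $V_i$,

$$
(w,C_{21}v)=(C_{12}w,v)=\mathbb E\,v(X)w(Y),\qquad (u,G_iv)=\langle u,v\rangle .
$$

Let $\Pi_i$ be the $L^2(\mu_i)$-orthogonal projection onto $V_i$. Then $G_2^{-1}C_{21}v=\Pi_2\mathbb E[v(X)\mid Y]$, and symmetrically for the other view. The population counterpart of (2) is therefore

$$
A=\Pi_1\mathsf T^*\Pi_2\mathsf T\quad\text{on }V_1.
$$

Let $(\rho_m,f_m,g_m)$ be the leading singular triple of $\Pi_2\mathsf T\Pi_1$. Thus $A$ is positive semidefinite with leading eigenpair $(\rho_m^2,f_m)$.

## 4. Asymptotic analysis

Throughout this section, Assumption 3.1 and condition (3) hold, and $n$ is large.

### 4.1. Bias analysis

**Proposition 4.1.** With a suitable choice of sign,

$$
0\le\rho-\rho_m\le C\delta^2,\qquad \|f_m-f\|+\|g_m-g\|\le C\delta .
$$

The restriction of $A$ to $f_m^\perp$ has norm at most $\kappa\rho_m^2$, where $\kappa=\kappa(B)\in(0,1)$.

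### 4.2. Variance analysis

We first control a single copy of the cross-view operator.

**Proposition 4.2.** Let $\widehat A$ have budget $\pi\in[\pi_1,1]$, and put $\mathcal E=\widehat A-\mathbb E\widehat A$. Then $\|\mathbb E\widehat A-A\|\le Cn^{-2}$, and for all $u,v\in V_1$,

$$
\mathbb E\langle u,\mathcal Ev\rangle^2\le C\pi^{-2}\sigma^2\min\{\|u\|_\infty^2\|v\|^2,\ \|u\|^2\|v\|_\infty^2\}, \tag{6}
$$

$$
\mathbb E\|\mathcal Ev\|^2+\mathbb E\|\mathcal E^*v\|^2\le C\pi^{-2}m_1\sigma^2\|v\|^2. \tag{7}
$$

The dimension-free bound (6) needs one bounded argument, but neither $f_m$ nor the iterates need be uniformly bounded. We handle this by splitting the error of the iteration into two parts. One has variance $O(\sigma^2)$ in every direction, and the other has small norm. In the quotient defining $\widehat\rho$, the second part enters only at second order.

**Theorem 4.3.** The output of Algorithm 1 satisfies

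$$
\min_\pm\|\widehat f\pm f\|=O_P(\delta+\sqrt{m_1}\,\sigma),\qquad |\widehat\rho-\rho|=O_P(\delta^2+\sigma).
$$

Above the quarter-smoothness threshold, a variant of the estimator behaves as if $f$ and $g$ were known. It uses no unpaired data, and its bandwidths do not depend on $s_1,s_2$.

**Theorem 4.4.** Suppose $\gamma_1,\gamma_2<4$, and take $m_1\asymp m_2\asymp n/\log^9n$. Run steps 1 and 2 of Algorithm 1 on four disjoint sets of $\lfloor n/\log n\rfloor$ pairs, exchanging the views in two runs. This gives $v,v'\in V_1$ and $w,w'\in V_2$. With $\mathbb P_n$ the empirical mean over the remaining pairs, set

$$
\widetilde\rho=\left|\frac{\mathbb P_n(vw)\,\mathbb P_n(v'w')}{\mathbb P_n(vv')\,\mathbb P_n(ww')}\right|^{1/2}.
$$

Then $\sqrt n(\widetilde\rho-\rho)$ converges in law to a centered normal variable with variance

$$
\operatorname{Var}\big[f(X)g(Y)-\tfrac\rho2\big(f(X)^2+g(Y)^2\big)\big].
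$$

## 5. Minimax optimality

**Theorem 5.1.** Let $B\ge B_0(d_1,d_2,s_1,s_2)$ and $\eta>0$. For all sufficiently large $n$, all $N_1,N_2\in[n,\infty]$ and $\star\in\{f,\rho\}$, the rates (4) satisfy

$$
c\,a_\star+c_\eta\,b_\star^{1+\eta}\ \le\ \mathcal R_\star\ \le\ C\big(a_\star+b_\star\log^{C_1}n\big).
$$

The upper bound is attained by Algorithm 1 with the bandwidths (5).

The theorem determines the exponent in every regime. It determines the rate up to constants whenever $b_\star\log^{C_1}n=O(a_\star)$. With known marginals this always holds for $f$, and it holds for $\rho$ when $\min(\gamma_1,\gamma_2)<4$. The table in Section 1 follows by setting $N_i=n$ or $N_i=\infty$.

**Remark 5.2.** We do not identify the subpolynomial factor when $b_\star$ dominates, and we treat only the leading canonical pair. The lower bounds for $\rho$ use joint densities bounded by an absolute constant, so assuming a bounded joint density does not improve that exponent. The lower bound $n^{-2/(2+\gamma_1+\gamma_2)}$ for $f$ uses joint densities whose supremum grows with $n$. We leave open whether this term improves under a uniform bound.

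## Appendix A. Some technical preparation

### A.1. Piecewise polynomials and the normalization

For $v\in V_i$, let $\bar v$ be the function equal on each cell to the supremum of $|v|$ over that cell. We also regard $\bar v$ as a function of the cell. Each cell has probability of order $1/m_i$, and all norms on polynomials of fixed degree are equivalent. Hence

$$
\|\bar v\|\le C\|v\|,\qquad \|v\|_\infty^2\le Cm_i\|v\|^2,\qquad \|\Pi_iu\|_\infty\le C\|u\|_\infty,\qquad |K_i|\le Cm_i. \tag{A.1}
$$

The kernel $K_i$ vanishes unless its arguments share a cell.

**Lemma A.1.** Under (3), let $\widehat R_i$ belong to a copy of $\widehat A$ with budget $\pi\ge\pi_1$. Then $\|\mathbb E\widehat R_i-G_i^{-1}\|\le Cn^{-2}$, and for $u,v\in V_i$,

$$
\mathbb E\big(\overline{\widehat R_iv}\big)^2\le C\bar v^2\ \text{ pointwise},\qquad
\operatorname{Var}(u,\widehat R_iv)\le\frac C{\pi n}\int\bar u^2\bar v^2\,d\mu_i .
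$$

Here and below, $\operatorname{Var}(u,\widehat R_iv)$ denotes the variance of the Lebesgue inner product.

*Proof.* All operators here are block diagonal, with one block of bounded size per cell. The operator $D=\mathrm{Id}-G_i/B$ is symmetric for $(\cdot,\cdot)$, with spectrum in $[0,1-B^{-2}]$. The recursion gives $\mathbb ER^{(j)}=(\mathrm{Id}-D^j)G_i^{-1}$, which proves the first claim. It also gives the martingale representation

$$
R^{(j)}-\mathbb ER^{(j)}=-B^{-1}\sum_{l\le j}D^{j-l}(\widehat G_i^{(l)}-G_i)R^{(l-1)}. \tag{A.2}
$$

The $l$th sub-batch has size $n_l\asymp\pi\pi_lN_i\ge cN_iJ^{-4}$. Condition (3) implies $m_i\le N_i(\log n)^{-6}$ for both views, so $m_i/n_l=o(1)$.

One observation contributes $O(m_i)$ to a given block, with probability $O(1/m_i)$. Each block of $\widehat G_i^{(l)}-G_i$ thus has mean squared Frobenius norm $O(m_i/n_l)=o(1)$. If $x_j$ is the mean squared Frobenius norm of a block of $R^{(j)}$, then (A.2) yields $x_j\le C+o(1)\max_{l<j}x_l$. So $x_j$ stays bounded, which proves the second claim.

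Finally, (A.2) gives

$$
\operatorname{Var}(u,\widehat R_iv)\le\sum_{l\le J}\frac1{n_l}\,\mathbb E\int(D^{J-l}u)^2(R^{(l-1)}v)^2\,d\mu_i .
$$

We have $|D^ku|\le C(1-B^{-2})^k\bar u$, and $\sum_k(k+1)^2(1-B^{-2})^{2k}<\infty$. Since $N_i\ge n$, the last claim follows. ∎

### A.2. Testing inequalities

We use two standard facts [21, Chapter 2].

*Le Cam.* If two laws have total variation distance at most $1/2$, every test between them has average error at least $1/4$.

*Assouad.* Suppose laws indexed by $\theta\in\{\pm1\}^m$ have total variation distance at most $1/2$ whenever their indices differ in one coordinate. For uniform $\theta$, every estimator gets at least a quarter of the signs wrong in expectation. It therefore gets at least an eighth wrong with probability at least $1/7$.

In both statements the laws may be mixtures. The total variation condition holds when the Kullback–Leibler (KL) or $\chi^2$ divergence is a sufficiently small constant.

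## Appendix B. Proofs of results in Section 4

### B.1. Bias analysis: proof of Proposition 4.1

Put $f^\perp=f-\Pi_1f$ and $g^\perp=g-\Pi_2g$. Taylor's theorem gives $\|f^\perp\|+\|g^\perp\|\le C\delta$. Therefore

$$
\rho\ge\rho_m\ge\langle\Pi_2g,\mathsf T\Pi_1f\rangle
=\rho-\rho\|f^\perp\|^2-\rho\|g^\perp\|^2+\langle g^\perp,\mathsf Tf^\perp\rangle\ge\rho-C\delta^2 .
$$

By the spectral gap, $\rho_m^2\le\|\mathsf Tf_m\|^2\le\rho^2-c(1-\langle f_m,f\rangle^2)$. Thus $\|f_m-f\|\le C\delta$ for a suitable sign. The bound for $g_m=\rho_m^{-1}\Pi_2\mathsf Tf_m$ follows. By the min–max principle, the second singular value of $\Pi_2\mathsf T\Pi_1$ is at most $\rho-B^{-1}$, which gives the last assertion. ∎

### B.2. Variance analysis: proof of Proposition 4.2

The four factors in (2) are independent, and their means have bounded norm. Lemma A.1 therefore gives the bound on $\mathbb E\widehat A-A$.

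For a cell $Q$ of view 2, (A.1) gives

$$
\sup_Q|\widehat C_{21}v|\le Cm_2|I|^{-1}\sum_{j\in I}\mathbf 1\{Y_j\in Q\}|v(X_j)|.
$$

Taking first and second moments,

$$
\begin{aligned}
\sup_Q|C_{21}v|^2&\le C\,\mathbb E[v(X)^2\mid Y\in Q],\\
\mathbb E\sup_Q|\widehat C_{21}v|^2&\le C\Big(1+\frac{m_2}{\pi n}\Big)\mathbb E[v(X)^2\mid Y\in Q].
\end{aligned} \tag{B.1}
$$

Since $(w,\widehat C_{21}v)$ is the sample mean of $v(X)w(Y)$,

$$
\operatorname{Var}(w,\widehat C_{21}v)\le\frac C{\pi n}\mathbb E[v(X)^2w(Y)^2]. \tag{B.2}
$$

The same estimates hold with the views exchanged.

Let $Q_0,Q_1,Q_2$ be a Markov chain of cells such that both $(Q_0,Q_1)$ and $(Q_2,Q_1)$ are distributed as the cells containing $(X,Y)$. Consider

$$
\langle u,\widehat R_1\widehat C_{12}\widehat R_2\widehat C_{21}v\rangle=(G_1u,\widehat R_1\widehat C_{12}\widehat R_2\widehat C_{21}v).
$$

Its deviation from its mean is a sum of four terms. In each, one factor is centered, the factors to its left are replaced by their means, and those to its right remain random.

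Transpose the means onto $G_1u$, and condition on the factors to the right. Bound the centered factor by (B.2) or by the variance bound of Lemma A.1. Bound its two arguments by (B.1) and the pointwise bound of Lemma A.1. In these bounds, each cross-view factor takes one conditional expectation along the chain, while $G_1$ and the normalizations stay within a cell. Each term thus has second moment at most

$$
\frac C{\pi n}\Big(1+\frac{m_1}{\pi n}\Big)\Big(1+\frac{m_2}{\pi n}\Big)\,\mathbb E\big[\bar v(Q_0)^2\bar u(Q_2)^2\big].
$$

Condition (3) gives $m_1\le\pi n$. Including the sample mean in (2), we obtain

$$
\mathbb E\langle u,\mathcal Ev\rangle^2\le C\pi^{-2}\sigma^2\Big(\mathbb E\big[\bar v(Q_0)^2\bar u(Q_2)^2\big]+\|u\|^2\|v\|^2\Big). \tag{B.3}
$$

This implies (6). For (7), take an orthonormal basis $(e_k)$ of $V_1$ whose elements are each supported on one cell. Then $\sum_k\bar e_k^2\le Cm_1$. Sum (B.3) over $u=e_k$, or over $v=e_k$. ∎

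We can also write $\langle u,v\rangle_n=\langle u,(\mathrm{Id}+\mathcal E')v\rangle$ on $V_1$, with $\mathcal E'$ centered and self-adjoint. Since $\mathbb E\langle u,\mathcal E'v\rangle^2\le Cn^{-1}\int u^2v^2d\mu_1$, this operator satisfies (6) and (7) with $\pi=1$.

### B.3. Proof of Theorem 4.3

The outputs do not depend on the scale of $v$ and $v'$. We therefore divide every copy of $\widehat A$, and $A$ itself, by $\rho_m^2$, keeping the same symbols. The quotient in step 4 must then be shown to equal $1+O_P(\delta^2+\sigma)$.

Write $f_m=f_\flat+e$ with $f_\flat=\Pi_1f$. By (A.1) and Proposition 4.1, $\|f_\flat\|_\infty\le C$ and $\|e\|\le C\delta$.

By the smoothness of $f$, a sufficiently fine fixed space $V^\circ$ captures at least half of the norm of $f_m$. Hence $a_0=\langle v_0,f_m\rangle$ is Gaussian with variance bounded below. Outside an event of arbitrarily small probability, $\|v_0\|\le M$ and $|a_0|\ge1/M$ for a constant $M$. We condition on such starting vectors and let constants depend on $M$.

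Call a random $\zeta\in V_1$ *diffuse* if

$$
\mathbb E\langle u,\zeta\rangle^2\le C\sigma^2\|u\|^2\quad\text{for all }u\in V_1.
$$

This implies $\mathbb E\|\zeta\|^2\le Cm_1\sigma^2$. Call $\xi\in V_1$ *small* if $\mathbb E\|\xi\|^2\le C(\delta^2+n^{-1})$.

**Lemma B.1.** We have $v=af_m+\zeta+\xi$, where $\mathbb E(a-a_0)^2=o(1)$, $\zeta$ is diffuse, $\xi$ is small, and $\zeta,\xi\perp f_m$.

*Proof.* Let $\omega_t=C\pi_t^{-2}m_1\sigma^2$ be the coefficient in (7). By (3), $\sum_t\omega_t\le CJ^5m_1\sigma^2=o(1)$.

Both $\widehat A_t$ and $A+\mathcal E_t$ multiply the mean squared norm of an independent vector by at most $1+\omega_t+Cn^{-2}$. So the iterates have bounded mean squared norm. By telescoping, replacing every $\widehat A_t$ by $A+\mathcal E_t$ changes $v$ by $O(Jn^{-2})$ in root mean square. This change can be absorbed into $a$ and $\xi$, so we assume $v_t=(A+\mathcal E_t)v_{t-1}$.

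The sequence $a_t=\langle v_t,f_m\rangle$ is a martingale, with $\mathbb E(a_J-a_0)^2\le C\sum_t\omega_t=o(1)$. Let $P$ project onto $f_m^\perp$. Starting from $\zeta_0=0$ and $\xi_0=Pv_0$, define

$$
\begin{aligned}
\zeta_t&=A\zeta_{t-1}+P\mathcal E_t(\zeta_{t-1}+a_{t-1}f_\flat),\\
\xi_t&=A\xi_{t-1}+P\mathcal E_t(\xi_{t-1}+a_{t-1}e).
\end{aligned}
$$

By induction, $v_t=a_tf_m+\zeta_t+\xi_t$ and $\zeta_t,\xi_t\perp f_m$.

Put $S_t=\sup_{\|u\|\le1}\mathbb E\langle u,\zeta_t\rangle^2$. The operator $\mathcal E_t$ is centered and independent of the past. For a unit vector $u\perp f_m$, (7) gives

$$
\mathbb E\langle u,\mathcal E_t\zeta_{t-1}\rangle^2=\mathbb E\langle\mathcal E_t^*u,\zeta_{t-1}\rangle^2\le\omega_tS_{t-1}.
$$

Using (6) for the term containing $f_\flat$, and (7) for $\xi_t$, we find

$$
\begin{aligned}
S_t&\le(\kappa^2+2\omega_t)S_{t-1}+C\pi_t^{-2}\sigma^2,\\
\mathbb E\|\xi_t\|^2&\le(\kappa^2+2\omega_t)\mathbb E\|\xi_{t-1}\|^2+C\omega_t\delta^2 .
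\end{aligned}
$$

For large $n$, $\kappa^2+2\omega_t\le\kappa$. Hence

$$
S_J\le C\sigma^2\sum_{k\ge0}\kappa^k(k+1)^4\le C\sigma^2,\qquad
\mathbb E\|\xi_J\|^2\le C\kappa^J+C\delta^2.
$$

Taking $C_0$ large gives $\kappa^J\le n^{-1}$. ∎

*The canonical function.* The lemma gives $\|v/a-f\|=O_P(\delta+\sqrt{m_1}\sigma)$. By (7) for $\mathcal E'$, we have $\langle v,v\rangle_n=\|v\|^2(1+O_P(\sqrt{m_1}\sigma))$. This proves the first claim.

*The correlation.* The denominator in step 4 is $aa'+o_P(1)$, which is bounded away from zero in probability. Up to $O_P(n^{-2})$, the numerator minus the denominator is

$$
\big\langle(\mathrm{Id}+\mathcal E')v',\ (A-\mathrm{Id}+\mathcal E)v\big\rangle. \tag{B.4}
$$

The two arguments are independent. By (6) and (7), $\mathcal E$ and $\mathcal E'$ map independent diffuse vectors to diffuse vectors, and independent small vectors to small vectors. They also map $af_\flat$ and $a'f_\flat$ to diffuse vectors.

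The first argument of (B.4) is therefore $a'f_\flat$ plus a diffuse vector plus a small vector. Since $Af_m=f_m$, the second is a diffuse vector plus the small vector

$$
\xi_*=(A-\mathrm{Id})\xi+\mathcal E(\xi+ae).
$$

Pairing a diffuse vector with an independent vector of bounded mean squared norm gives $O_P(\sigma)$. Pairing two small vectors gives $O_P(\delta^2+n^{-1})$. The only remaining term is $a'$ times

$$
\langle f_\flat,\xi_*\rangle=-\langle e,(A-\mathrm{Id})\xi\rangle+\langle f_\flat,\mathcal E(\xi+ae)\rangle=O_P(\delta^2+\sigma).
$$

Here we used $f_\flat=f_m-e$ in the first term and (6) in the second. Thus (B.4) is $O_P(\delta^2+\sigma)$. Proposition 4.1 and $\rho\ge B^{-1}$ complete the proof. ∎

### B.4. Proof of Theorem 4.4

Each run satisfies (3) for its own sample size, with

$$
\sigma^2\asymp\frac{\log n}n,\qquad m_i\sigma^2\asymp\log^{-8}n,\qquad\delta^2=o(n^{-1/2}).
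$$

By Lemma B.1, $v=af_m+z_1$ and $w=bg_m+z_2$. Here $z_i=\zeta_i+\xi_i$ are independent, $z_1\perp f_m$, $z_2\perp g_m$ and $\|z_i\|=O_P(\log^{-4}n)$.

Write $\mathbb P(\cdot)$ for the mean over a new pair. Since $f_m,g_m$ are centered singular vectors of $\Pi_2\mathsf T\Pi_1$, the cross terms vanish and $\mathbb P(vw)=ab\rho_m+\mathbb P(z_1z_2)$. Moreover,

$$
\mathbb P(z_1z_2)=O_P\big(\sigma\log^{-4}n+\|\xi_1\|\|\xi_2\|\big)=o_P(n^{-1/2}).
$$

We next show that $\mathbb P\big((vw-abfg)^2\big)=o_P(1)$. Write $v=af_\flat+\zeta_1+\xi_1'$ and $w=b\,\Pi_2g+\zeta_2+\xi_2'$, with $\xi_i'$ small, and expand the product.

- The product of the bounded parts approaches $abfg$ in $L^2$.
- A bounded part times a small part tends to zero in $L^2$.
- By (A.1), $\sup_x\mathbb E\zeta_i(x)^2\le Cm_i\sigma^2=o(1)$. By independence, every product containing a $\zeta_i$ tends to zero.
- The $L^2$ norm of $\xi_1'\xi_2'$ is at most $C\sqrt{m_1}\|\xi_1'\|\|\xi_2'\|=o_P(1)$.

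Chebyshev's inequality, applied conditionally on $v,w$, now gives $\mathbb P_n(vw)/(ab)=\mathbb P_n(fg)+o_P(n^{-1/2})$. The same argument applies to the other three empirical means, and the scale factors cancel in the quotient. Hence

$$
\widetilde\rho=\frac{\mathbb P_n(fg)}{\sqrt{\mathbb P_n(f^2)\,\mathbb P_n(g^2)}}+o_P(n^{-1/2}).
$$

The central limit theorem and the delta method finish the proof. ∎

## Appendix C. Proofs of results in Section 5

### C.1. The upper bound

With the choice (5), $\delta\asymp\delta_*$, and this tends to zero polynomially. For large $C_1$, the last condition in (3) holds for both targets.

For $f$, the definition of $a_f$ gives

$$
m_1\sigma^2\le n^{-1}\delta_*^{-\gamma_1}+n^{-2}\delta_*^{-\gamma_1-\gamma_2}\le2\delta_*^2.
$$

For $\rho$, the definition of $a_\rho$ gives $\sigma^2\le2\delta_*^4$. Since $\gamma_1\le\gamma_2$, both $m_1$ and $\sqrt{m_1m_2}$ are at most $\delta_*^{-(\gamma_1+\gamma_2)/2}\le n(\log n)^{-7}$.

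So (3) holds in both cases, and Theorem 4.3 gives the upper bound.

### C.2. Common setting for the lower bounds

It suffices to prove one lower bound for each term in (4).

Let $W_i$ be the half of $[0,1]^{d_i}$ on which the first coordinate is at least $1/2$. Fix smooth functions $f_0,g_0$ that vanish on $W_1,W_2$ and have Lebesgue mean zero and norm one. Set

$$
\rho_0=\frac1{4\|f_0\|_\infty\|g_0\|_\infty},\qquad\beta=\frac{\rho_0}8 .
$$

From now on, $m_i$ is the number of equal dyadic cubes into which $W_i$ is divided. On each cube $Q$, place a rescaled copy of a fixed smooth function with integral zero, supremum norm one and support inside the left half of $Q$. Call these bumps $\phi_Q$ in view 1 and $\psi_Q$ in view 2. Then

$$
\int\phi_Q^2=c_1/m_1,\qquad\int\psi_Q^2=c_2/m_2,\qquad c_1,c_2\le1/4.
$$

A sum of bumps with coefficients $O(m_i^{-1/\gamma_i})$ has bounded $C^{s_i}$ norm.

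The symbols $\tau_Q$ denote independent uniform signs, and $\alpha\to0$ is an amplitude. In every construction, the spectral gap is at least $\rho_0/2$ and the bump coefficients of $f,g$ are $O(m_i^{-1/\gamma_i})$. The laws therefore belong to $\mathcal P$ for $B\ge B_0$. Also, $\mu_1$ is uniform and $\|f-f_0\|=o(1)$, so we can remove the sign ambiguity by requiring $\int\widehat ff_0\ge0$.

In Sections C.3–C.5 both marginals are uniform, so unpaired data carry no information.

### C.3. The classical terms

The densities $1+tf_0(x)g_0(y)$, for $t=\rho_0$ and $t=\rho_0-cn^{-1/2}$, give $\mathcal R_\rho\ge cn^{-1/2}$ by Le Cam's inequality.

Next consider

$$
p_\tau(x,y)=1+f_0(x)\Big(\rho_0g_0(y)+\alpha\sum_Q\tau_Q\psi_Q(y)\Big),\qquad m_2\asymp\alpha^{-\gamma_2}.
$$

Here $\rho^2=\rho_0^2+c_2\alpha^2$. The $\chi^2$ divergence of the $n$-sample mixture from the law with $\alpha=0$ is

$$
\mathbb E\Big(1+\frac{c_2\alpha^2}{m_2}\sum_Q\tau_Q\tau_Q'\Big)^n-1\le\exp\Big(\frac{c_2^2n^2\alpha^4}{2m_2}\Big)-1 .
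$$

This is small for $\alpha=cn^{-2/(4+\gamma_2)}$. Thus $\mathcal R_\rho\ge cn^{-4/(4+\gamma_2)}$.

Finally, consider

$$
p_\theta(x,y)=1+\Big(\rho_0f_0(x)+\alpha\sum_Q\theta_Q\phi_Q(x)\Big)g_0(y),\qquad m_1\asymp\alpha^{-\gamma_1}.
$$

Changing one sign costs KL divergence at most $Cn\alpha^2/m_1$, which is small for $\alpha=cn^{-1/(2+\gamma_1)}$. Estimate $\theta_Q$ by the sign of $\int\widehat f\phi_Q$. Each wrong sign contributes at least $c\alpha^2/m_1$ to the squared loss. Assouad's inequality gives $\mathcal R_f\ge cn^{-1/(2+\gamma_1)}$.

### C.4. The term $n^{-2/(2+\gamma_1+\gamma_2)}$ for $f$

We may assume $\gamma_2>\gamma_1$, since otherwise the preceding bound is stronger. Take $m_i\asymp\alpha^{-\gamma_i}$. Both are powers of two, so $m_1$ divides $m_2$ for small $\alpha$.

To each cube $S$ of view 1, assign its own group of $m_2/m_1$ cubes of view 2, with union $S'$. Define

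$$
b=2\,\mathbf 1_{W_1^c\times W_2^c}+2m_1\sum_S\mathbf 1_{S\times S'},\qquad
\Psi_S=\sum_{Q\subset S'}\tau_Q\psi_Q .
$$

The function $b$ is a density with uniform marginals. For $\theta\in\{\pm1\}^{m_1}$, put

$$
p_{\theta,\tau}=1-\beta+\beta b+\rho_0f_0(x)g_0(y)+\sum_S\big(\alpha\theta_Sf_0(x)+2\beta m_1\phi_S(x)\big)\Psi_S(y). \tag{C.1}
$$

The term $\beta b$ dominates the terms containing $\phi_S$, so $p_{\theta,\tau}\ge1/2$.

*The canonical functions.* Define the unit vectors

$$
\Phi=c_1^{-1/2}\sum_S\theta_S\phi_S,\qquad\Psi=c_2^{-1/2}\sum_S\theta_S\Psi_S,
$$

and let $\beta'=2\beta\sqrt{c_1c_2}$. Then

$$
\mathsf Tf_0=\rho_0g_0+\alpha\sqrt{c_2}\,\Psi,\qquad\mathsf T\Phi=\beta'\Psi .
$$

The kernel $\beta(b-1)$ acts only on functions constant on $W_1^c$ and on each $S$, and these are orthogonal to $f_0$ and all $\phi_S$. It follows that $\mathsf T$ maps $\{f_0,\Phi\}^\perp$ into $\{g_0,\Psi\}^\perp$, with norm at most $\beta$.

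Diagonalizing the remaining $2\times2$ block gives $f=f_0\cos\vartheta+\Phi\sin\vartheta$, where

$$
\tan2\vartheta=\frac{2\alpha\sqrt{c_2}\,\beta'}{\rho_0^2+c_2\alpha^2-\beta'^2}\asymp\alpha .
$$

The function $f$ does not depend on $\tau$. The bump coefficients of $f$ and of $g=\mathsf Tf/\rho$ are $O(\alpha)$.

*The divergence.* Average over $\tau$, and compare two vectors $\theta$ that differ only at $S$. The law of $Y_1,\dots,Y_n$ is the same under both. Given these values, the groups of $X_j$ attached to different cubes of view 2 are independent.

A cube containing one $Y_j$ contributes nothing to the KL divergence, because averaging over $\tau_Q$ removes the last sum in (C.1). A cube in $S'$ containing $k\ge2$ of them contributes at most $Ck\alpha^2$, by joint convexity of KL divergence and $p_{\theta,\tau}\ge1/2$.

The expected number of $Y_j\in S'$ that share their cube with another observation is at most $n^2/(m_1m_2)$. The KL divergence is therefore at most

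$$
\frac{Cn^2\alpha^2}{m_1m_2}\le Cn^2\alpha^{2+\gamma_1+\gamma_2}.
$$

Take $\alpha=cn^{-2/(2+\gamma_1+\gamma_2)}$. Assouad's inequality gives $\mathcal R_f\ge c\alpha$.

### C.5. The term $n^{-4/(\gamma_1+\gamma_2)}$ for $\rho$

Fix a power of two $L>1+1/\eta$, and take

$$
\alpha=n^{-(2+\eta)/(\gamma_1+\gamma_2)},\qquad m_i\asymp(\sqrt L\,\alpha)^{-\gamma_i}.
$$

Then $m_1m_2\ge c_Ln^{2+\eta}$. Divide the cubes of each view into $L$ equal layers. Let $\Phi_l$ and $\Psi_l$ be the sums of $\tau_Q\phi_Q$ and $\tau_Q\psi_Q$ over layer $l$. For $\theta=\pm1$, set

$$
p_{\theta,\tau}=1+\rho_0f_0g_0+\alpha f_0\Psi_1+\beta\sum_{l=1}^L\Phi_l\Psi_l+\beta\sum_{l=1}^{L-1}\Phi_l\Psi_{l+1}+\theta\alpha\,\Phi_Lg_0 .
$$

In each product, the first factor is evaluated at $x$ and the second at $y$. The products have disjoint supports, so $1/2\le p_{\theta,\tau}\le3/2$.

*The canonical functions.* The terms containing $\beta$ have operator norm at most $2\beta=\rho_0/4$ and act orthogonally to $f_0,g_0$. The terms containing $\alpha$ have norm $O(\alpha)$. Hence the gap is at least $\rho_0/2$.

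Projecting the singular vector equations off $f_0$ and $g_0$ gives $\|f-f_0\|+\|g-g_0\|\le C\alpha$. Now $f$ lies in the span of $f_0$ and the $\Phi_l$, and $\|\Phi_l\|^2=c_1/L$. So its bump coefficients are $O(\sqrt L\alpha)$, as required. The same holds for $g$.

*Separation.* After normalizing the functions, the symmetric dilation of $\mathsf T$ is the weighted adjacency matrix of the cycle

$$
f_0,\ \Psi_1,\ \Phi_1,\ \Psi_2,\ \dots,\ \Psi_L,\ \Phi_L,\ g_0,\ f_0 .
$$

The weights do not depend on $\tau$, and their product is $\theta c_L\alpha^2$. The characteristic polynomial is $q(z)-2\theta c_L\alpha^2$, where $q$ depends only on the squared weights.

The two maximal correlations thus satisfy $q(\rho_+)-q(\rho_-)=4c_L\alpha^2$. Since $|q'|\le C_L$ on $[0,1]$, we get $|\rho_+-\rho_-|\ge c_L'\alpha^2$.

*Indistinguishability.* Form a graph on the cubes. Join two cubes if their layers are adjacent in the cycle and some observed pair has one coordinate in each.

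Suppose no component meets both the layer of $\Psi_1$ and the layer of $\Phi_L$. Reverse all signs $\tau_Q$ in the components that meet the latter layer. This preserves the law of $\tau$ and changes the likelihood for $\theta$ into the likelihood for $-\theta$. The two mixture densities therefore agree at such a sample.

At every other sample, the graph contains a self-avoiding path with $2L-1$ edges. Such a path uses $L$ cubes of each view and $2L-1$ distinct observations. Under either mixture, this has probability at most

$$
(m_1m_2)^L\Big(\frac n{m_1m_2}\Big)^{2L-1}=n\Big(\frac{n^2}{m_1m_2}\Big)^{L-1}\longrightarrow0 .
$$

The total variation distance tends to zero. Hence $\mathcal R_\rho\ge c_\eta\alpha^2\ge c_\eta n^{-4(1+\eta)/(\gamma_1+\gamma_2)}$.

### C.6. The terms involving $N_2$

Assume $N_2<\infty$. Fix an integer $L>1/\eta$, and take $m_2\asymp N_2^{1+\eta}$ and $\alpha=m_2^{-1/\gamma_2}$.

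For $0\le l\le L$, put $w_l=\frac12+\frac lL$. Let $(w,z)$ equal $(w_l,(-1)^l)$ with probability proportional to $\binom Llw_l^{-2}$. An $L$th finite difference annihilates polynomials of degree below $L$, while

$$
\sum_{l=0}^L(-1)^l\binom Ll\frac1{w_l}=\frac{L!\,L^{-L}}{\prod_lw_l}>0.
$$

Consequently,

$$
\mathbb E[zw^k]=0\quad(2\le k\le L+1),\qquad\mathbb E[zw]=c_L>0. \tag{C.2}
$$

Give each cube $Q$ of view 2 an independent copy $(w_Q,z_Q)$. Let $p_2$ equal $w_Q$ on the left half of $Q$, $2-w_Q$ on its right half, and $1$ outside $W_2$. For $\theta=\pm1$ and a centered function $\chi$ specified below, define

$$
p(x,y)=p_2(y)\Big[1+\rho_0f_0(x)g_0(y)+\sum_Q\tau_Q\psi_Q(y)\big(\theta\alpha z_Qf_0(x)+\chi(x)\big)\Big].
$$

The first marginal is uniform, and the second has density $p_2\in[1/2,3/2]$.

*Indistinguishability.* The mixture likelihood factors over cubes. Suppose a cube has $k_1$ observations of $Y$ in its left half and $k_2$ in its right half, counting unpaired ones. Its factor is

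$$
\mathbb E\Big[w^{k_1}(2-w)^{k_2}\prod_j\Big(1+\tau\psi_Q(Y_j)\big(\theta\alpha zf_0(X_j)+\chi(X_j)\big)\Big)\Big],
$$

where the product runs over the pairs with $Y_j$ in the left half.

Expand the product. Averaging over $\tau$ leaves only terms of even order. Any remaining term that depends on $\theta$ has an odd power of $z$ and requires $k_1\ge2$. It is therefore a multiple of $\mathbb E[zw^{k_1}(2-w)^{k_2}]$, which vanishes by (C.2) if $k_1+k_2\le L+1$.

The two mixture densities thus agree unless some cube contains at least $L+2$ observations. Every cube has probability $1/(2m_2)$, so this event has probability at most $m_2(N_2/m_2)^{L+2}\to0$.

*Separation.* We have

$$
\mathsf T^*\mathsf T=\rho_0^2\,f_0\otimes f_0+\frac{c_2}{m_2}\sum_Qw_Q\,(\theta\alpha z_Qf_0+\chi)^{\otimes2}.
$$

Let $M_0$ and $M_1$ be the averages of $w_Q$ and $w_Qz_Q$. They converge in probability to $\mathbb Ew$ and $c_L$.

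For $\rho$, take $\chi=\alpha f_0$. Then $f=f_0$ and

$$
\rho^2=\rho_0^2+2c_2\alpha^2(M_0+\theta M_1).
$$

With probability tending to one, the two priors place $\rho$ in intervals at distance at least $c_L'\alpha^2$.

For $f$, take $\chi=\beta f_1$, where $f_1$ is a fixed smooth centered function supported in $W_1$ with $\|f_1\|_\infty=1$. In the basis $(f_0,f_1/\|f_1\|)$, the off-diagonal entry of $\mathsf T^*\mathsf T$ is $\theta c_2\alpha\beta\|f_1\|M_1$. The first diagonal entry exceeds the second by at least $\rho_0^2/2$. Hence $\langle f,f_1\rangle=O(\alpha)$, and $\theta\langle f,f_1\rangle\ge c_L'\alpha$ with probability tending to one.

In both cases $g=\mathsf Tf/\rho$ has bump coefficients $O(\alpha)$, so the laws lie in $\mathcal P$. Le Cam's inequality gives

$$
\mathcal R_\rho\ge c_\eta N_2^{-2(1+\eta)/\gamma_2},\qquad\mathcal R_f\ge c_\eta N_2^{-(1+\eta)/\gamma_2}.
$$

This completes the proof of Theorem 5.1. ∎
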